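# MEAN CONVERGENCE FROM MOVING POINTS: A FOURIER CRITERION THAT IS EXACT FOR UP TO THREE COMMUTING NONEXPANSIVE MAPPINGS AND FAILS FOR FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern-type algorithms with ergodic means rely on the fact that means of iterates, taken at a bounded sequence of varying points, cluster weakly only at fixed points. We ask which finitely supported probability weights have this property for every family of $d$ commuting nonexpansive mappings that have a common fixed point and act on a closed convex subset of a real Hilbert space. It is necessary that, at each nontrivial character, the Fourier sums of the weights over down-sets tend to zero uniformly in the down-set. We prove that this condition is also sufficient if and only if $d\le 3$. For $d\le3$, we deduce a strong convergence theorem, valid for all such weights, for common fixed points that are zeros of the sum of an inverse strongly monotone mapping and a maximal monotone operator.

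**Keywords:** nonlinear ergodic theory; commuting nonexpansive mappings; monotone operators; planar graphs.

**2020 AMS Subject Classification:** 47H25, 47H09, 47H05, 47J25.

## 1. Introduction

In what follows, $H$ is a real Hilbert space and $C$ is a nonempty closed convex subset of $H$. The symbols $\rightharpoonup$ and $\to$ denote weak and strong convergence, and $\mathbb N_0=\{0,1,2,\dots\}$. A mapping $T:C\to C$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. For commuting mappings $T_1,\dots,T_d$ and $s\in\mathbb N_0^d$, we put $T^s=T_1^{s_1}\cdots T_d^{s_d}$, and we write $F$ for the set of common fixed points.

For $\alpha>0$, a mapping $A:C\to H$ is $\alpha$-inverse strongly monotone if
$$\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2\qquad (x,y\in C).$$
The resolvent of a maximal monotone operator $B$ is $J^B_\sigma=(I+\sigma B)^{-1}$.

Baillon [2] proved that the Cesàro means of the iterates of a nonexpansive mapping with a fixed point converge weakly. Strong convergence can fail even for firmly nonexpansive mappings [3]. Shimizu and Takahashi [19] obtained strong convergence, for two commuting mappings, by placing such means inside Halpern's iteration [10]. The method was carried over to nonspreading mappings by Kurokawa and Takahashi [12], and to strictly pseudo-nonspreading mappings by Osilike and Isiogugu [16].

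Liu, Wang and Feng [15] and Ezeora [8] added a forward–backward step. Their algorithms are instances, with $d=1$ and Cesàro weights, of the scheme
$$
z_n=J^B_{\sigma_n}(I-\sigma_nA)x_n,\qquad y_n=\sum_s a_n(s)T^sz_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)y_n. \tag{1}
$$
Here and below, *weights* are finitely supported probability measures $a_n$ on $\mathbb N_0^d$, extended by zero to $\mathbb Z^d$.

Baillon's theorem does not apply to (1), since the starting point $z_n$ changes with $n$. What this method needs is *mean convergence from moving points*. For nonexpansive mappings, this is the following property of the weights.

**(MC)** For all $H$ and $C$, all commuting nonexpansive $T_1,\dots,T_d:C\to C$ with $F\ne\emptyset$, and every bounded sequence $\{z_n\}\subset C$, each weak cluster point of $\sum_sa_n(s)T^sz_n$ belongs to $F$.

The classical hypothesis in this subject is strong regularity:
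$$
\sum_{s\in\mathbb Z^d}|a_n(s+e_i)-a_n(s)|\to0\qquad(1\le i\le d), \tag{2}
$$
where $e_1,\dots,e_d$ is the standard basis. See Brézis and Browder [6] and Bruck [7] for a fixed starting point, and [19, 20] for moving points. Condition (2) excludes sparse means, such as those along $\lfloor k^{3/2}\rfloor$. For unitary operators, the exact condition is that $\sum_sa_n(s)\chi(s)\to0$ for each character $\chi\neq1$ of $\mathbb Z^d$ (Blum and Eisenberg [4]). This is too weak for (MC), even when $d=1$; see Remark 3.4.

Order $\mathbb Z^d$ coordinatewise. Call $D$ a *down-set* if $s\le s'\in D$ implies $s\in D$. We introduce the condition

**(F)** For every character $\chi\ne1$ of $\mathbb Z^d$,
$$\kappa_n(\chi):=\sup_{D\text{ a down-set}}\Big|\sum_{s\in D}a_n(s)\chi(s)\Big|\to0 .$$

We prove that (MC) implies (F) for every $d$, and that **(F) implies (MC) exactly when $d\le3$**. To our knowledge, no characterization of (MC) has been published, even for one mapping.

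The threshold recalls von Neumann's inequality, which holds for two commuting linear contractions [1] and fails for three [22]. Its cause here is different. Projection along the diagonal turns $\mathbb Z^3$ into a planar lattice, and planarity lets us cut an orbit into pieces that are almost linear in a weak sense. For $d=4$ we construct a partially ordered set that produces a counterexample.

Several tools come from other subjects. Lemma 2.5 uses the Hilbert matrix as in the study of triangular truncation [13]. Lemma 2.6 adapts the decomposition of Klein, Plotkin and Rao [11], which Lee [14] studied for region intersection graphs. The link between order dimension three and planarity goes back to Schnyder [18]. Lemma 2.9 is a concrete form of a phenomenon found in Glasner [9]. We prove the versions that we use.

## 2. Preliminaries

The words *increasing* and *decreasing* are used in the weak sense.

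**Definition 2.1.** A subset $R$ of a partially ordered set is *order-convex* if $s\le t\le s'$ and $s,s'\in R$ imply $t\in R$.

An order-convex set is the difference of two nested down-sets. Hence
$$
\Big|\sum_{s\in R}a_n(s)\chi(s)\Big|\le2\kappa_n(\chi)\qquad\text{for order-convex }R\subset\mathbb Z^d. \tag{3}
$$

We begin with three classical facts.

**Lemma 2.1** (Hilbert's inequality). *For finitely supported sequences $(u_j)$ and $(v_i)$ in a Hilbert space,*
$$\Big|\sum_{i,j}\frac{\langle u_j,v_i\rangle}{i-j-\frac12}\Big|\le\pi\Big(\sum\|u_j\|^2\Big)^{1/2}\Big(\sum\|v_i\|^2\Big)^{1/2}.$$

Indeed, the numbers $1/(m-\frac12)$ are the Fourier coefficients of a function of constant modulus $\pi$.

**Lemma 2.2** (Hanani–Tutte; see [21]). *Under every continuous map of the graph $K_{3,3}$ into the plane, some two edges without a common endpoint have intersecting images.*

**Lemma 2.3** ([17, Section 5.2]). *There is a nonempty perfect subset $K$ of the unit circle on which every continuous unimodular function is a uniform limit of functions $\zeta\mapsto\zeta^h$ with $h\in\mathbb Z$.*

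The next four lemmas are used to prove sufficiency.

**Lemma 2.4.** *Assume* (F). *For each $t\in\mathbb Z^d$,*
$$\sum_sa_n(s)|\varphi(s+t)-\varphi(s)|\to0$$
*uniformly over decreasing functions $\varphi:\mathbb Z^d\to[0,1]$.*

*Proof.* By translation and the triangle inequality, we may take $t=e_i$. By integration over level sets, we may take $\varphi=1_D$ for a down-set $D$. The sum is then $a_n(\partial)$, where $\partial=\{s\in D:s+e_i\notin D\}$.

For $j=0,1$, consider the increasing map that adds $e_i$ to $s$ when $s_i\equiv j\pmod 2$ and fixes $s$ otherwise. The preimage $D_j$ of $D$ is a down-set contained in $D$, and
$$D\setminus D_j=\{s\in\partial:s_i\equiv j \pmod 2\}.$$
The character $\chi(s)=(-1)^{s_i}$ is constant on this set. Thus $a_n(\partial)\le4\kappa_n(\chi)\to0$. ∎

**Lemma 2.5.** *For every $\varepsilon>0$ there is a number $L(\varepsilon)$ with the following property. Let $\varphi(s,h)=\langle u_s,v_h\rangle$ for $s\in\mathbb N_0^d$ and $h\in\mathbb Z^d$, where $\|u_s\|\le3$ and $\|v_h\|\le2$. Suppose that $\varphi$ is decreasing in $s$, and put*
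$$\varrho(s,s')=\sup_h|\varphi(s,h)-\varphi(s',h)|.$$
*Then $\mathbb N_0^d$ has a partition into at most $L(\varepsilon)$ order-convex sets, in each of which comparable points $s,s'$ satisfy $\varrho(s,s')\le\varepsilon$.*

*Proof.* Suppose that $s_0\le\dots\le s_m$, with $m\ge1$, and that $\varrho(s_{i-1},s_i)>\varepsilon$ for each $i$. Choose $h_i$ with $\varphi(s_{i-1},h_i)-\varphi(s_i,h_i)>\varepsilon$. In the sum
$$\sum_{i=1}^m\sum_{j=0}^m\frac{\varphi(s_j,h_i)-\varphi(s_i,h_i)}{i-j-\frac12},$$
all terms are nonnegative, and those with $j<i$ are at least $\varepsilon/(i-j)$. So the sum is at least $\varepsilon m(\log m-1)$.

Apply Lemma 2.1 to the vectors $u_{s_j},v_{h_i}$, and then to the scalars $1,\varphi(s_i,h_i)$. This bounds the sum by $12\pi(m+1)$. Hence $\log m\le1+24\pi/\varepsilon$.

Let $m(s)\ge0$ be the largest length $m$ of such a chain with $s_m\le s$. This function is increasing and is bounded in terms of $\varepsilon$. If $s\le s'$ and $\varrho(s,s')>\varepsilon$, then monotonicity of $\varphi$ lets us append $s'$ to any chain below $s$. Thus $m(s')>m(s)$. The level sets of $m(\cdot)$ form the required partition. ∎

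Let $\Pi$ be a finite graph. A set of vertices is called connected if it induces a connected subgraph. Suppose that we are given connected vertex sets, called *regions*, such that every vertex and every edge lies in some region.

The *pieces* of a connected set $X$ are the components of its intersections with the regions. For distinct $v,v'\in X$, let $d_X(v,v')$ be the least number of pieces in a sequence that joins $v$ to $v'$, consecutive pieces intersecting. Put $d_X(v,v)=0$. The word *distance* refers to $d_{X_0}$, where $X_0$ is a component of $\Pi$. Clearly $d_{X_0}\le d_X$ on $X\subset X_0$.

**Lemma 2.6.** *If $\Pi$ is planar, there are four partitions of its vertices into cells of diameter at most $33$, such that every region lies in a cell of one of the partitions.*

*Proof.* Fix parities $i_0,i_1\in\{0,1\}$. In each component $X_0$ of $\Pi$, choose a root $r_0$ and put $f_0=d_{X_0}(r_0,\cdot)$. Split $X_0$ into the components $X_1$ of the sets
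$$\{f_0\in\{m_0,m_0+1\}\},\qquad m_0\equiv i_0\pmod2.$$
In each $X_1$, choose a root $r_1$ and put $f_1=d_{X_1}(r_1,\cdot)$. Split $X_1$ into the components $X_2$ of the sets
$$\{f_1\in\{m_1,m_1+1\}\},\qquad m_1\equiv i_1\pmod 2.$$
The root of a set is always chosen independently of the parity used to split it. The sets $X_2$ are the cells.

On a region, $f_0$ takes at most two consecutive values. So for one choice of $i_0$ the region lies in some $X_1$, and is a piece of it. For the same reason, it lies in some $X_2$ for one choice of $i_1$.

It remains to bound the diameter of $X_2$. If $m_0\le0$ or $m_1\le2$, the diameter is at most $6$. Assume that neither holds and that the diameter is at least $34$. Since $X_2$ is connected, it contains $v_1,v_2,v_3$ at mutual distances at least $17$.

We use *descending paths* for $f=f_0$ or $f_1$. A vertex of level $f=m\ge1$ lies in a piece whose levels are exactly $m-1$ and $m$. Walk in this piece until level $m-1$ is first reached, and repeat. This gives a path to the root along which $f$ decreases. Its vertices of level $l$ are within distance $m-l+1$ of its starting point.

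Let $P_i\subset X_1$ descend from $v_i$ to $r_1$, and let $c_i$ be its first vertex with $f_1=m_1-3$. Let $Q_i$ descend from $c_i$ to $r_0$, and let $b_i$ be its first vertex with $f_0=m_0-1$. The part $Q_i'$ of $Q_i$ before $b_i$ lies in $X_1$, within $d_{X_1}$-distance $2$ of $c_i$. Therefore
$$m_1-5\le f_1\le m_1-1\quad\text{on }Q_i'. \tag{4}$$
Moreover,
$$\text{the vertices of }P_i\text{ with }f_1\ge m_1-5\text{, and those of }Q_i\text{ with }f_0\ge m_0-1\text{, are within distance }8\text{ of }v_i. \tag{5}$$

Fix $r_2\in X_2$. Define walks $W_{ij}$ from $b_i$ to $r_j$ as follows.

- $W_{i0}$ follows $Q_i$ to $r_0$.
- $W_{i1}$ follows $Q_i$ backwards to $c_i$, and then follows $P_i$ to $r_1$.
- $W_{i2}$ follows $Q_i$ backwards to $c_i$, follows $P_i$ backwards to $v_i$, and then goes to $r_2$ inside $X_2$.

Let $i\ne i'$. The walk $W_{i0}$ avoids $X_1$. So it could meet $W_{i'1}$ or $W_{i'2}$ only at $b_{i'}$, which (5) excludes.

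By (4), $W_{i1}$ avoids $X_2$. A common vertex of $W_{i1}$ and $W_{i'2}$ would therefore be within distance $8$ of $v_{i'}$. It would either lie outside $X_1$, and so equal $b_i$, or satisfy $f_1\ge m_1-5$. By (5), it would also be within distance $8$ of $v_i$, which is impossible.

Thus $W_{ij}$ and $W_{i'j'}$ are disjoint whenever $i\ne i'$ and $j\ne j'$. This contradicts Lemma 2.2. ∎

**Lemma 2.7.** *Let $d\le3$, and let $R\subset\mathbb Z^d$ be finite and order-convex. Then $R$ has a partition into sets, called clusters, arranged in four classes, such that:*

(i) *every union of clusters of one class is order-convex;*

(ii) *any two points of a cluster can be joined in at most $102$ steps, each between comparable points of $R$.*

*Proof.* We may take $d=3$. Let $\omega:\mathbb Z^3\to\mathbb Z^3/\mathbb Z(1,1,1)$ be the quotient map. Let $\Pi$ have vertex set $\omega(R)$, with $\omega(s)$ joined to $\omega(s+e_i)$ whenever $s,s+e_i\in R$. This is a subgraph of the triangular lattice, so it is planar.

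Take as regions the sets
$$Y_s=\omega(\{t\in R:t\le s\}),\qquad s\in R.$$
They are connected because $R$ is order-convex, and they cover all vertices and edges.

If $Y_s$ meets $Y_{s'}$, there are $t\le s$ and $t'\le s'$ in $R$ whose difference is a multiple of $(1,1,1)$. So $s$ and $s'$ are joined in three steps between comparable points of $R$.

For a cell $X$ of the $j$-th partition in Lemma 2.6, put
$$R_{j,X}=\{s\in R:Y_s\subset X\},\qquad R_j=\bigcup_XR_{j,X}.$$
These sets are down-sets relative to $R$, and $R=R_1\cup\dots\cup R_4$. Let the clusters of class $j$ be the nonempty sets $R_{j,X}\setminus\bigcup_{j'<j}R_{j'}$. Any union of them is a difference of relative down-sets, which proves (i).

If $s,s'$ lie in one cluster, then $Y_s$ and $Y_{s'}$ are linked through at most $33$ further regions. This gives (ii), since $3\cdot34=102$. ∎

The next lemma supplies all our counterexamples.

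**Lemma 2.8.** *Let $s\mapsto V^s$ be an orthogonal representation of $\mathbb Z^d$ on a real Hilbert space $H_0$. For $n\ge1$, let $\lambda_n:\mathbb N_0^d\to[0,1]$ and $G_n:\mathbb N_0^d\to H_0$ satisfy*
$$\|G_n(s)\|\le1,\qquad\|G_n(s')-G_n(s)\|\le\lambda_n(s')-\lambda_n(s)\quad(s\le s'). \tag{6}$$
*If a subsequence of $\sum_sa_n(s)V^sG_n(s)$ converges to a vector $w$ that is not $V$-invariant, then* (MC) *fails.*

*Proof.* Let $E$ be the Hilbert space of real arrays $f(n,s)$, $n\ge 1$, $s\in\mathbb N_0^d$, with
$$\|f\|^2=\sum_{n,s}(2-\lambda_n(s))f(n,s)^2.$$
For $t\in\mathbb N_0^d$, let $S^t$ be the shift that sends $1_{(n,s)}$ to $1_{(n,s+t)}$. Define a seminorm and a bilinear map by
$$|f|_t^2=\|f\|^2-\|S^tf\|^2=\sum_{n,s}(\lambda_n(s+t)-\lambda_n(s))f(n,s)^2,$$
$$\Gamma(f,f')=\sum_{n,s}f(n,s)f'(n,s)V^sG_n(s).$$
By (6) and the Cauchy–Schwarz inequality, $\|\Gamma(f,f')\|\le\|f\|\|f'\|$ and
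$$
\begin{aligned}
|\langle f,f'\rangle-\langle S^tf,S^tf'\rangle|&\le|f|_t|f'|_t,\\
\|\Gamma(f,f')-V^{-t}\Gamma(S^tf,S^tf')\|&\le|f|_t|f'|_t .
\end{aligned} \tag{7}
$$

On $H=H_0\oplus E$, consider the semigroup of linear contractions $L_t=V^t\oplus S^t$ and the map
$$\Phi(v)=(1+\|f\|^2)v+\tfrac1{20}(\Gamma(f,f),0),\qquad v=(g,f).$$
Since $D\Phi(0)=I$, the map $\Phi$ is a diffeomorphism on some open ball $O$ about $0$ of radius at most $1/20$. The maps $T^t=\Phi L_t\Phi^{-1}$ form a commutative semigroup on $\Phi(O)$. We claim that their derivatives have norm at most $1$.

Let $v=(g,f)\in O$, and let $v'=(g',f')$ be a unit vector. Put $\theta=|f|_t\le1/20$ and $\tau=|f'|_t\le1$. Then $D\Phi(v)v'=X$ and $D\Phi(L_tv)L_tv'=L_tX'$, where
$$
\begin{aligned}
X&=(1+\|f\|^2)v'+2\langle f,f'\rangle v+\tfrac1{10}(\Gamma(f,f'),0),\\
X'&=(1+\|S^tf\|^2)v'+2\langle S^tf,S^tf'\rangle v+\tfrac1{10}(V^{-t}\Gamma(S^tf,S^tf'),0).
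\end{aligned}
$$
We have $\|X-v'\|\le1/80$, and hence $\|X-\theta^2v'\|^2\le\|X\|^2-1.9\,\theta^2$. By (7), $X'$ is within $\theta\tau/5$ of $X-\theta^2v'$. Therefore
$$\|X'\|^2\le\|X\|^2-1.8\,\theta^2+\tfrac12\theta\tau .$$
The $E$-component $X'_E$ satisfies $|X'_E|_t\ge\tau-\theta/10$, so $|X'_E|_t^2\ge\tau^2/2-\theta^2/100$. It follows that
$$\|L_tX'\|^2=\|X'\|^2-|X_E'|_t^2\le\|X\|^2-\theta^2+\tfrac12\theta\tau-\tfrac12\tau^2\le\|X\|^2,$$
which proves the claim.

Take a closed ball $C\subset O\cap\Phi(O)$ about $0$. Each $T^t$ is nonexpansive on $C$ and fixes $0$, so it maps $C$ into $C$.

For a small fixed $r>0$, all the points $z_n=\Phi(0,r1_{(n,0)})$ belong to $C$, and
$$\sum_sa_n(s)T^sz_n=\Big(\frac{r^2}{20}\sum_sa_n(s)V^sG_n(s),\ f_n\Big).$$
The vectors $f_n$ are bounded and mutually orthogonal, so $f_n\rightharpoonup0$. Thus $(r^2w/20,0)$ is a weak cluster point of the means. It is not a common fixed point, because $T^t(g,0)=(V^tg,0)$ on $C$. ∎

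**Lemma 2.9.** *There are an orthogonal representation $V$ of $\mathbb Z^4$ and a unit vector $y$ with the following properties, where $|h|_V=\|V^hy-y\|$.*

(i) *$V^h$ depends only on $h_1$, and $V^{e_1}y\neq y$.*

(ii) *For each $\eta>0$ there is an integer $M\ge1$ with $|Me_1|_V\le\eta$.*

(iii) *For each $\eta>0$ and each character $\chi\ne1$, there is $h$ with $|h|_V\le\eta$ and $|\chi(h)-1|>1/2$.*

*Proof.* Take a nonatomic probability measure on the set $K$ of Lemma 2.3. Regard its complex $L^2$-space as a real Hilbert space. Let $V^h$ be multiplication by $\zeta^{h_1}$, and let $y=1$. Then (i) holds, and every measurable unimodular function is an $L^2$-limit of powers of $\zeta$.

For (ii), assume $\eta<1$ and approximate the constant $e^{i\eta/2}$ within $\eta/4$ by some $\zeta^m$. Then $m\ne0$, and $M=|m|$ works.

For (iii), suppose that $|h|_V\le\eta$ implies $|\chi(h)-1|\le1/2$. Then
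$$|jh|_V\le\eta\ \ (1\le j\le m)\quad\Longrightarrow\quad|\chi(h)-1|\le1/m. \tag{8}$$
In particular, $\chi(e_2)=\chi(e_3)=\chi(e_4)=1$.

Split $K$ into $N$ sets of equal measure, where $2/\sqrt N<\eta$. Let $\phi_i$ equal $\zeta$ on the $i$-th set and $1$ elsewhere. Then $\prod_i\phi_i=\zeta$, and $\|\phi_i^j-1\|\le2/\sqrt N$ for every $j$.

Given $m$, approximate each $\phi_i$ by some $\zeta^{k_i}$, and put $k_0=1-\sum_{i\ge1}k_i$. If the approximations are close enough, each of $k_0e_1,\dots,k_Ne_1$ satisfies the hypothesis of (8). Hence $|\chi(e_1)-1|\le(N+1)/m$. Letting $m\to\infty$ gives $\chi=1$. ∎

## 3. Main results

**Theorem 3.1.** *Let $\{a_n\}$ be finitely supported probability weights on $\mathbb N_0^d$. For every $d$,* (MC) *implies* (F). *If $d\le3$, then* (MC) *and* (F) *are equivalent.*

*Proof.* Necessity is proved in Step I, and sufficiency in Steps II–V.

**STEP I: (MC) implies (F).** If (F) fails, there are $\chi\ne1$ and down-sets $D_n$ such that $\sum_{s\in D_n}a_n(s)\chi(s)\to w\ne0$ along a subsequence. Apply Lemma 2.8 with $H_0=\mathbb C$, $V^s=\chi(s)$, $G_n=1_{D_n}$ and $\lambda_n=1-1_{D_n}$.

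**STEP II: A linear model for the cluster points.** Assume (F). Let $T_i$ and $z_n$ be as in (MC), and let $w_0$ be a weak cluster point of the means. After translation and scaling, $0\in F$ and $\|z_n\|\le1$.

Put $x^n_s=T^sz_n$ for $s\in\mathbb N_0^d$, and $x_s^n=0$ for other $s\in\mathbb Z^d$. Pass to a subsequence along which the means converge weakly to $w_0$ and, for all $t,t'\in\mathbb Z^d$,
$$\sum_sa_n(s)x^n_{s+t}\rightharpoonup w_t,\qquad\sum_sa_n(s)\langle x^n_{s+t},x^n_{s+t'}\rangle\to\psi(t,t').$$

Lemma 2.4, applied to the indicator of $\mathbb Z^d\setminus\mathbb N_0^d$, gives
$$a_n\{s:s+t\notin\mathbb N_0^d\}\to0. \tag{9}$$
The three functions $\|x^n_{s+t}\|^2$, $\|x^n_{s+t'}\|^2$ and $\|x^n_{s+t}-x^n_{s+t'}\|^2$ decrease in $s$ on the set where both indices lie in $\mathbb N_0^d$. If we redefine them to be $4$ elsewhere, they decrease on all of $\mathbb Z^d$. By (9), Lemma 2.4 and polarization,
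$$\psi(t+h,t'+h)=\psi(t,t')\qquad(h\in\mathbb Z^d).$$

The kernel $\psi$ is positive semidefinite. So there is a Hilbert space $E$, densely spanned by vectors $\xi_t$ with $\langle\xi_t,\xi_{t'}\rangle=\psi(t,t')$, and an orthogonal representation $U$ with $U^h\xi_t=\xi_{t+h}$. Note that $\|\xi_t\|\le1$.

Convexity and weak lower semicontinuity of the squared norm give
$$\Big\|\sum c_tw_t\Big\|\le\Big\|\sum c_t\xi_t\Big\|$$
for all finite real combinations. Thus there is a linear contraction $W:E\to H$ with $W\xi_t=w_t$.

**STEP III: Monotonicity against the model.** Let $x\in C$, $h\in\mathbb N_0^d$ and $t\in\mathbb Z^d$. Whenever $s+t\in\mathbb N_0^d$,
$$\|T^hx-x^n_{s+t+h}\|^2\le\|x-x^n_{s+t}\|^2.$$
Average with $a_n$ and pass to the limit. By (9) and the invariance of $\psi$,
$$\|T^hx\|^2-2\langle T^hx,w_{t+h}\rangle\le\|x\|^2-2\langle x,w_t\rangle. \tag{10}$$

For $z\in C$ with $\|z\|\le1$, put $g_s=U^{-s}W^*T^sz$. Then $\|g_s\|\le1$ and $\langle g_s,\xi_h\rangle=\langle T^sz,w_{s+h}\rangle$. By (10), the function
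$$\varphi(s,h)=\|T^sz\|^2-2\langle g_s,\xi_h\rangle$$
decreases in $s\in\mathbb N_0^d$ for each $h\in\mathbb Z^d$. It satisfies the hypotheses of Lemma 2.5, with $u_s=(\|T^sz\|^2,-2g_s)$ and $v_h=(1,\xi_h)$.

**STEP IV: If $d\le3$, then for $e=e_i$,**
$$\sup_{z\in C,\ \|z\|\le1}\Big|\sum_sa_n(s)\langle T^sz,w_e-w_0\rangle\Big|\to0. \tag{11}$$

Fix $\varepsilon>0$, $n$ and $z$. Intersect the sets given by Lemma 2.5 with a finite box containing the support of $a_n$, and apply Lemma 2.7 to each intersection. We obtain clusters $Q$, arranged in at most $4L(\varepsilon)$ classes.

Choose $r_Q\in Q$. By Lemma 2.7(ii), $\varrho(s,r_Q)\le102\varepsilon$ for all $s\in Q$. Put $\xi=\xi_e-\xi_0$. Since
$$\langle T^sz,w_e-w_0\rangle=\tfrac12\big(\varphi(s,-s)-\varphi(s,e-s)\big),$$
this number differs from $\langle g_{r_Q},U^{-s}\xi\rangle$ by at most $102\varepsilon$. Consequently,
$$\Big|\sum_sa_n(s)\langle T^sz,w_e-w_0\rangle\Big|\le102\varepsilon+\sum_Q\Big\|\sum_{s\in Q}a_n(s)U^{-s}\xi\Big\|. \tag{12}$$

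Let $\nu$ be the spectral measure of $\xi$ for the complexification of $U$. It does not depend on $n$ or $z$. It has no atom at the trivial character, because $\xi=(U^e-I)\xi_0$.

Write $p_Q(\chi)=\sum_{s\in Q}a_n(s)\chi(s)$. Within one class, group the clusters by the sign of $\operatorname{Re}p_Q(\chi)$, and separately by the sign of $\operatorname{Im}p_Q(\chi)$. By Lemma 2.7(i) and (3), the sum of $|p_Q(\chi)|$ over that class is at most $8\kappa_n(\chi)$.

We also have $|p_Q|^2\le a_n(Q)|p_Q|$ and $\sum_Qa_n(Q)=1$. So the Cauchy–Schwarz inequality bounds the last sum in (12) by
$$\sum_Q\Big(a_n(Q)\int|p_Q|\,d\nu\Big)^{1/2}\le\Big(32L(\varepsilon)\int\kappa_n\,d\nu\Big)^{1/2}.$$
The functions $\kappa_n$ are continuous and bounded by $1$. By (F) and dominated convergence, the right side tends to zero. As $\varepsilon$ is arbitrary, (11) follows.

**STEP V: $w_0\in F$.** Apply (11) with $z=z_n$ and with $z=T_iz_n$. We obtain
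$$\langle w_0,w_e-w_0\rangle=\langle w_e,w_e-w_0\rangle=0,$$
so $w_e=w_0$. Since $w_0\in C$, we may take $x=w_0$, $t=0$ and $h=e$ in (10). This gives $\|T_iw_0-w_0\|^2\le0$ for every $i$. ∎

The restriction $d\le3$ entered only through Lemma 2.7. We now show that it cannot be removed.

**Theorem 3.2.** *For every $d\ge4$, there are finitely supported probability weights on $\mathbb N_0^d$ that satisfy* (F) *but not* (MC).

*Proof.* We first treat $d=4$. Take $V$ and $y$ from Lemma 2.9, and note that $|\cdot|_V$ is symmetric and subadditive. Fix $n\ge2$. Call a character $\chi$ *admissible* if $\max_i|\chi(e_i)-1|\ge1/n$.

By Lemma 2.9(iii) and compactness, there is a finite set $\Theta\subset\mathbb Z^4$ containing $0$ such that:

- $|h|_V\le1/n$ for all $h\in\Theta$;
- each admissible $\chi$ satisfies $|\chi(h)-1|>1/2$ for some $h\in\Theta$.

**STEP I: A partially ordered set.** Take a rooted tree with levels $0,\dots,n-1$, in which every node other than a leaf has $q=n^2|\Theta|$ children. For a node $I$, let $\mathrm{Off}(I)$ be the set of nodes outside the path from the root to $I$. Put
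$$P=\{(I,\gamma):\gamma\in\Theta^{\mathrm{Off}(I)}\}.$$
Declare $(I,\gamma)\le(I',\gamma')$ if $I$ lies on the path to $I'$ and $\gamma'$ is a restriction of $\gamma$.

For $p=(I,\gamma)$, let $|p|$ be the level of $I$, and let $\ell(p)=\sum_J\gamma_J\in\mathbb Z^4$. Moving up one level removes one summand. Hence
$$|\ell(p)-\ell(p')|_V\le(|p'|-|p|)/n\qquad(p\le p'). \tag{13}$$

Two elements $(I,\gamma)$ and $(I',\gamma')$ have a common lower bound exactly when $\gamma$ and $\gamma'$ agree on their common domain. In that case they have a greatest lower bound, given by the last common node of the two paths and the assignment $\gamma\cup\gamma'$. So adjoining a least element $\bot$ and a greatest element $\top$ turns $P$ into a finite lattice $\widehat P$.

Let $\mu_j$ be the uniform probability measure on level $j$ of $P$, and let $\mu=\frac1n\sum_j\mu_j$. A uniformly random leaf, together with independent uniform values $\gamma_J$, determines a chain whose element of level $j$ has law $\mu_j$. Therefore
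$$\mu(Z)\le1/n\quad\text{for every set }Z\text{ of pairwise incomparable elements}. \tag{14}$$

**STEP II: For every down-set $D$ of $P$ and every admissible $\chi$,**
$$\Big|\sum_{p\in D}\mu(p)\chi(\ell(p))\Big|\le\frac{13}n. \tag{15}$$

Put $m_j=\mu_j(D)$ and $c_j=\sum_{p\in D}\mu_j(p)\chi(\ell(p))$. For $j<n-1$, draw $p=(I,\gamma)$ from $\mu_j$ and choose a uniformly random child $I'$ of $I$. Let $p'\ge p$ be the element with node $I'$. Then $p'$ has law $\mu_{j+1}$ and is independent of $\gamma_{I'}$, and $\ell(p)=\ell(p')+\gamma_{I'}$.

Fix $h\in\Theta$. Conditioning on $\gamma_{I'}=h$ multiplies the law of $p$ by the density
$$\frac{|\Theta|}q\,\#\{J\text{ a child of }I:\gamma_J=h\}.$$
This density has mean $1$ and variance at most $|\Theta|/q=n^{-2}$. So the conditioning changes the expectation of any function of $p$ bounded by $1$ by at most $1/n$.

Compare the conditional expectations of $1_D(p)\chi(\ell(p))$ and $1_D(p')\chi(\ell(p))$. Since $1_D(p')\le1_D(p)$, we get
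$$|c_j-\chi(h)c_{j+1}|\le m_j-m_{j+1}+2/n.$$
Use this with $h=0$, and with an $h$ for which $|\chi(h)-1|>1/2$. It follows that
$$|c_{j+1}|\le4(m_j-m_{j+1})+8/n.$$
Summing over $j$ and using $|c_0|\le1$ gives $\sum_j|c_j|\le13$, which proves (15).

**STEP III: $P$ embeds in $\mathbb Z^4$.** An ordered rooted tree has two preorder traversals, $<_1$ and $<_2$, which visit children from left to right and from right to left. A node $I$ lies on the path to $I'$ if and only if $I\le_1I'$ and $I\le_2I'$. In particular,
$$\mathrm{Off}(I)=\{J:J>_1I\}\cup\{J:J>_2I\}.$$

For $p=(I,\gamma)$ and $i=1,2$, let $\mathbf w_i(p)$ be the word $(\gamma_J)_{J>_iI}$, listed in decreasing $<_i$ order. Then $p\le p'$ if and only if $\mathbf w_i(p')$ is a prefix of $\mathbf w_i(p)$ for both $i$. Indeed, the lengths of the words compare the nodes, and their letters compare the assignments. If $p<p'$, both prefixes are proper.

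Words of bounded length over $\Theta$ themselves form a rooted tree under the prefix relation. Record the rank of each of the two words in the reverses of the two preorder traversals of that tree. For some $N$, this gives a map $\iota:P\to\{0,\dots,N-1\}^4$ such that
$$p\le p'\iff\iota(p)\le\iota(p'),$$
and all four coordinate inequalities are strict when $p<p'$.

**STEP IV: The weights.** Adding a constant vector to $\ell$ preserves (13) and (15). So assume that $\ell(P)\subset[0,R_1)^4$ for an integer $R_1$. Put $R_{j+1}=n^2NR_j$. By Lemma 2.9(ii), choose $M\ge1$ with
$$2N(n+1)R_n\,|Me_1|_V\le1/n. \tag{16}$$

For $1\le j\le n$, put
$$b_j=2MR_j,\qquad o_j=Nb_n\cdot(j,n-j,0,0),\qquad \Delta_j=o_j+\{0,\dots,Nb_j-1\}^4.$$
Points in different boxes $\Delta_j$ are incomparable.

Choose $j$ uniformly from $\{1,\dots,n\}$. Then choose, independently, $p$ with law $\mu$ and $r$ uniformly from $\{0,\dots,R_j-1\}^4$. Let $a_n$ be the law of
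$$s=o_j+b_j\iota(p)+Mr+\ell(p). \tag{17}$$
For fixed $j$ and $p$, call the set of points (17) the *cloud* of $p$. It lies in $o_j+b_j\iota(p)+[0,b_j)^4$. If $p<p'$, then every point of the cloud of $p$ is below every point of the cloud of $p'$.

**STEP V: The weights satisfy (F).** Let $\chi$ be admissible, let $D\subset\mathbb Z^4$ be a down-set, and condition on $j$. The elements whose clouds lie in $D$ form a down-set $D_j$ of $P$. The elements whose clouds meet both $D$ and its complement are pairwise incomparable. By (14), the conditional expectation of $1_D(s)\chi(s)$ has modulus at most
$$\frac1n+\big|\mathbb E_r\chi(Mr)\big|\cdot\Big|\sum_{p\in D_j}\mu(p)\chi(b_j\iota(p))\chi(\ell(p))\Big|. \tag{18}$$

Put $\theta=\max_i|\chi(Me_i)-1|$. There are three cases.

- If $\theta\ge n/R_j$, summing a geometric series gives $|\mathbb E_r\chi(Mr)|\le2/n$. So (18) is at most $3/n$.
- If $\theta\le1/(nNR_j)$, then $|\chi(b_j\iota(p))-1|\le8/n$ for all $p$. By (15), the quantity (18) is at most $22/n$.
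- Otherwise $n/R_{j+1}<\theta<n/R_j$. This happens for at most one $j$.

Averaging over $j$ gives $\kappa_n(\chi)\le23/n$. Every $\chi\ne1$ is admissible for large $n$, so (F) holds.

**STEP VI: The weights fail (MC).** Define $\beta:\mathbb N_0^4\to\widehat P$ as follows. For $s\in\Delta_j$, put
$$\beta(s)=\inf\{p\in P:\iota(p)\ge\lfloor(s-o_j)/b_j\rfloor\},$$
where the floor is taken coordinatewise and $\inf\emptyset=\top$. Outside the boxes, put $\beta(s)=\bot$ if $s$ is below a point of some box, and $\beta(s)=\top$ otherwise.

The boxes are order-convex and mutually incomparable, so $\beta$ is increasing. It equals $p$ on each cloud of $p$.

On $\widehat P$, define
$$G(p)=\tfrac13V^{-\ell(p)}y,\qquad\lambda(p)=\tfrac13(1+|p|/n)\qquad(p\in P),$$
together with $G(\bot)=G(\top)=0$, $\lambda(\bot)=0$ and $\lambda(\top)=1$. By (13), the functions $G_n=G\circ\beta$ and $\lambda_n=\lambda\circ\beta$ satisfy (6).

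For $s$ as in (17), the first coordinate of $s-\ell(p)$ is $M$ times an integer in $[0,2N(n+1)R_n]$. By (16), $\|V^sG_n(s)-y/3\|\le1/n$. Hence
$$\sum_sa_n(s)V^sG_n(s)\to y/3.$$
This vector is not $V$-invariant, so (MC) fails by Lemma 2.8.

**STEP VII: The case $d>4$.** Multiply these weights by the uniform measure on $\{0,\dots,n-1\}^{d-4}$, and take the additional mappings to be the identity. Then (MC) still fails.

Sections of down-sets are down-sets. If $\chi$ is nontrivial on the first four coordinates, Step V therefore gives $\kappa_n(\chi)\to0$. Otherwise $\chi(e_i)\ne1$ for some $i>4$, and summing along lines in direction $e_i$ gives
$$\kappa_n(\chi)\le\frac{2}{n|\chi(e_i)-1|}.$$
So (F) holds. ∎

We now return to algorithm (1).

**Corollary 3.3.** *Let $d\le3$, and let $T_1,\dots,T_d:C\to C$ be commuting nonexpansive mappings. Let $A:C\to H$ be $\alpha$-inverse strongly monotone, and let $B$ be maximal monotone with $D(B)\subset C$. Suppose that $\Omega=F\cap(A+B)^{-1}(0)\ne\emptyset$, that the weights satisfy* (F), *and that*

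(i) *$\alpha_n\in(0,1)$ and $\alpha_n\to0$;*

(ii) *$\sum_n\alpha_n=\infty$;*

(iii) *$0<\inf_n\sigma_n\le\sup_n\sigma_n<2\alpha$.*

*Then, for all $x_1,u\in C$, the sequence $\{x_n\}$ in* (1) *converges strongly to the metric projection $P_\Omega u$.*

*Proof.* The set $\Omega$ is closed and convex, being the common fixed point set of the $T_i$ and the nonexpansive mapping $J^B_{\sigma_1}(I-\sigma_1A)$. Put $q=P_\Omega u$, and set
$$t_n=\|z_n-q\|^2,\qquad\delta_n=\|x_n-q\|^2-t_n.$$
Firm nonexpansiveness of the resolvent gives
$$\delta_n\ge\sigma_n(2\alpha-\sigma_n)\|Ax_n-Aq\|^2+\|x_n-z_n-\sigma_n(Ax_n-Aq)\|^2. \tag{19}$$
Thus $\|y_n-q\|\le\|z_n-q\|\le\|x_n-q\|$, and all the sequences are bounded by induction. Since $x_{n+1}-y_n\to0$, Theorem 3.1 shows that every weak cluster point of $\{x_n\}$ lies in $F$.

Suppose that $\delta_n\to0$ and $x_n\rightharpoonup w$ along a subsequence. By (19), $Ax_n\to Aq$ and $x_n-z_n\to0$ along it. Inverse strong monotonicity then gives $Aw=Aq$. Also,
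$$(x_n-z_n)/\sigma_n-Ax_n\in Bz_n,$$
so maximal monotonicity gives $-Aw\in Bw$. Hence $w\in\Omega$, and $\langle u-q,w-q\rangle\le0$.

It follows that for each $\varepsilon>0$ there is $K$ such that, for all large $n$,
$$2\langle u-q,x_n-q\rangle\le\varepsilon+K\delta_n.$$
Indeed, otherwise there would be a weakly convergent subsequence with $\delta_n\to0$ and $2\langle u-q,x_n-q\rangle>\varepsilon$. Therefore, for large $n$,
$$t_{n+1}+\delta_{n+1}\le(1-\alpha_n)t_n+2\alpha_n\langle u-q,x_{n+1}-q\rangle\le(1-\alpha_n)t_n+\alpha_n\varepsilon+\alpha_nK\delta_{n+1}.$$
Once $\alpha_nK\le1$, we have $t_{n+1}\le(1-\alpha_n)t_n+\alpha_n\varepsilon$. By (ii), $\limsup_nt_n\le\varepsilon$. So $t_n\to0$, and
$$\|x_{n+1}-q\|\le\alpha_n\|u-q\|+\sqrt{t_n}\to0.\qquad∎$$

**Remark 3.4.** Condition (F) lies strictly between strong regularity and the linear condition.

(a) Summation by parts along lines gives
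$$|1-\chi(e_i)|\,\kappa_n(\chi)\le2\sum_s|a_n(s+e_i)-a_n(s)|,$$
so (2) implies (F).

(b) If $\gamma>1$ is not an integer, then $\sum_{k\le m}\zeta^{\lfloor k^\gamma\rfloor}=o(m)$ for each unimodular $\zeta\ne1$; see [5]. So the means $\frac1n\sum_{k\le n}T^{\lfloor k^\gamma\rfloor}$ satisfy (F), although they violate (2). Products of such weights also satisfy (F), because sections of down-sets are down-sets. Corollary 3.3 therefore applies to these sparse means, for up to three mappings.

(c) Let $d=1$ and $h_n=\sum_{j=1}^n1/j$, and put
$$a_n(n+j)=\frac{1+(-1)^j\operatorname{sgn}j}{2h_n|j|}\qquad(0<|j|\le n).$$
For fixed unimodular $\zeta\ne1$, the sums $\sum_{0<|j|\le n}\zeta^j/|j|$ and $\sum_{0<|j|\le n}(-\zeta)^j/j$ are bounded in $n$. Hence $\sum_sa_n(s)\zeta^s\to0$. However, $|\sum_{s\le n}a_n(s)(-1)^s|\to1/2$. These weights satisfy the linear condition, but by Theorem 3.1 they fail (MC).

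**Remark 3.5.** The proof of Corollary 3.3 uses only two facts about the means: they do not increase distances to points of the closed convex set $F$, and they cluster weakly in $F$ from bounded moving points. It therefore also covers the Cesàro means of the averaged strictly pseudo-nonspreading mappings in [8, 16]. We do not claim that (F) is necessary for the convergence of algorithm (1) itself. For $d\ge4$, an exact description of the weights with (MC) remains open.
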